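# Power Allocation Within One Nat of Optimal under Monotone State-Dependent Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a solar cell charges a capacitor, the energy gained depends on the energy already stored. We study power allocation over a fading channel under any such recharge law that meets two conditions: a fuller battery remains at least as full after recharging, and recharging never lowers the stored energy. The source and the fading are independent i.i.d. processes, powers are real, and the battery starts full. No concavity is assumed.

We prove that the optimal throughput, discounted or average, is within one nat per slot of the water-filling rate at a power $\gamma$ given by a scalar maximization. An explicit monotone policy that ignores the channel attains this guarantee. For average throughput the constant is best possible, neither condition can be dropped, and fixed fraction policies can earn an arbitrarily small share of the optimum. We also find the exact worst-case average throughput of channel-blind policies at each $\gamma$. Finally, we determine the Shannon capacity of the corresponding real Gaussian channel within 2.22 bits, when the fading is known at both ends and the source only at the transmitter.

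## I. Introduction

A transmitter that lives on renewable energy must decide, slot by slot, how much of its store to spend. The standard model adds a random amount of energy to the battery in each slot and discards any overflow. Small devices often behave differently. A capacitor fed by a current source gains more energy when its voltage is high. A capacitor behind a diode gains nothing unless the source voltage exceeds its own. Some converters do not start below a threshold.

In such a device the power spent now changes how much will be harvested later. The transmitter has to guard against overflow and against running dry, and it also has to keep the battery near the levels at which it charges well. Sinha and Chaporkar [1] proved, for the additive model, that the value function is concave and the optimal policy is monotone. Their aim was a policy simple enough for a small sensor, and they closed by raising the case of state-dependent recharging. In that case the optimal policy need not be monotone (Section IV).

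We show that the problem still has a simple solution up to a universal constant. We require that the recharge law be monotone and never lower the stored energy, and that the battery start full. For average throughput the solution is as follows. Let $y^\star$ be the battery level with the largest mean gain. Let $Z$ be the random gain at that level, and let $\gamma=\mathbb E Z$. Keep $y^\star$ in reserve, and when the excess over the reserve is $w$, spend
$$\mathbb E\min(Z,w).$$
In every slot this power is stochastically larger than a uniform variable on $[0,\gamma]$, while no policy can sustain a mean power above $\gamma$. The one-nat bound and the capacity approximation both rest on this fact.

The closest earlier work concerns the additive model. Building on Dong, Farnia and Özgür [2], Shaviv and Özgür [3] proved that, without fading, spending a fixed fraction of the battery is within 0.72 bits of optimal for the rate $\frac12\log_2(1+P)$. This is one nat in our units. Yang and Chen [4] found the maximin policy, with its factor $1-1/e$. Shaviv, Nguyen and Özgür [5] determined the capacity within 3.85 bits. Fading is treated in [6] and, through affine approximations, in [7]. The arguments of [3], [4] use concavity to reduce to Bernoulli arrivals. That reduction is not available here, and fixed fraction policies do in fact fail.

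State-dependent storage was studied by Gorlatova, Wallwater and Zussman [8] and by Biason and Zorzi [9], [10], mainly through algorithms and numerical solutions. Our upper bound is of a known kind. It is close to the bound in [9], and $y^\star$ is the escapement level of renewable resource economics [11]. To our knowledge, no matching constant-gap lower bound was known for this class of recharge laws.

Section II sets up the problem. Section III proves the results and examines how far the assumptions can be relaxed. Section IV works out examples, and Section V concludes.

## II. Formalism

### A. System definition

Logarithms are natural, and the noise power is normalized to one. Spending power $P$ in channel state $h$ earns $\log(1+hP)$. The channel states $h_n\ge0$ are i.i.d. with $0<\mathbb Eh<\infty$. The source states $X_n$ are i.i.d., take values in any measurable space, and are independent of the channel.

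At the start of slot $n$ the battery holds $\xi_n\in[0,\xi_m]$. The transmitter spends a real amount $P_n\in[0,\xi_n]$, which leaves $y_n=\xi_n-P_n$. Then
$$\xi_{n+1}=F(y_n,X_n),\qquad \xi_1=\xi_m. \tag{1}$$
The *recharge law* $F$ is measurable and takes values in $[0,\xi_m]$. For every $x$ we assume:

- **(A1)** $F(y,x)$ is non-decreasing and right-continuous in $y$.
- **(A2)** $F(y,x)\ge y$.

The model of [1], with real energies, is $F(y,x)=\min(y+x,\xi_m)$. A state-dependent distribution for the next battery level takes the form (1) if $X$ is uniform and $F$ is the conditional quantile function. Condition (A2) excludes leakage, to which we return in Section III-C.

### B. Markov Decision Process formulation

A policy $\pi$ chooses $P_n$ from $h_1,\dots,h_n$, $X_1,\dots,X_{n-1}$ and private randomness. It is *blind* if it never uses the channel states. For $0<\lambda<1$ its normalized discounted throughput is
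$$R_\lambda(\pi)=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\,\mathbb E\log(1+h_nP_n).$$
Its average throughput is
$$R_1(\pi)=\liminf_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\log(1+h_nP_n).$$
Put $R^\star_\lambda=\sup_\pi R_\lambda(\pi)$. For $\lambda<1$ this is $(1-\lambda)\mathbb EJ^\star(\xi_m,h)$ in the notation of [1].

The constant-power rate and the water-filling rate [12] are
$$r(P)=\mathbb E\log(1+hP),\qquad C(\gamma)=\sup_{P(\cdot)\ge0,\ \mathbb EP(h)\le\gamma}\mathbb E\log\big(1+hP(h)\big).$$
Both are concave and non-decreasing.

For $0<\lambda\le1$ define the *yield*
$$\gamma=\max_{0\le y\le\xi_m}\big\{(1-\lambda)\xi_m+\lambda\,\mathbb EF(y,X)-y\big\}. \tag{2}$$
By (A1) the expression in braces is upper semicontinuous, so a maximizer $y^\star$ exists. We call it the *reserve*. We exclude the degenerate case $\gamma=0$.

Put $b=\xi_m-y^\star$. Let $Z$ equal $b$ with probability $1-\lambda$ and $F(y^\star,X)-y^\star$ otherwise, the choice being independent of $X$. Then $0\le Z\le b$ and $\mathbb EZ=\gamma$. For $w\ge0$ define
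$$\varphi(w)=\mathbb E\min(Z,w)=\int_0^w\mathbb P\{Z>z\}\,dz,\qquad \sigma(w)=w-\varphi(w).$$
Both functions are continuous and non-decreasing, and both vanish at $0$. Also $\varphi(w)=\gamma$ for $w\ge b$. Our policy is
$$\mu(\xi)=\varphi\big((\xi-y^\star)^+\big). \tag{3}$$
It is stationary, blind and non-decreasing, and it does not depend on the fading distribution.

## III. Results

### A. Preliminary Results

**Lemma 1 (Yield Bound).** *Every policy satisfies $R_\lambda(\pi)\le C(\gamma)$.*

*Proof.* Since $y_n$ is independent of $X_n$, (2) gives
$$\lambda\,\mathbb E\xi_{n+1}-\mathbb Ey_n\le\gamma-(1-\lambda)\xi_m.$$
Writing $P_n=\xi_n-y_n$ and regrouping, we get
$$\sum_{n=1}^T\lambda^{n-1}\mathbb EP_n\le\xi_m+\big(\gamma-(1-\lambda)\xi_m\big)\sum_{n=1}^T\lambda^{n-1}. \tag{4}$$
For $\lambda<1$ this gives $(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\mathbb EP_n\le\gamma$. For $\lambda=1$ the mean power over $T$ slots is at most $\gamma+\xi_m/T$.

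Jensen's inequality, conditional on $h_n$, gives $\mathbb E\log(1+h_nP_n)\le C(\mathbb EP_n)$. Concavity of $C$ finishes the proof. ∎

The next lemma is the central step. Call a random variable $w\in[0,b]$ *good* if
$$\mathbb P\{w\le x\}\le\varphi(x)/\gamma\qquad\text{for all }x\ge0.$$
The constant $b$ is good.

**Lemma 2 (Uniform Domination).** *Let $w$ be good.*

1. *If $Z$ is independent of $w$ and $\max\{\sigma(w),Z\}\le w'\le b$, then $w'$ is good.*
2. *For $0\le t\le1$ we have $\mathbb P\{\varphi(w)\le\gamma t\}\le t$. Hence $\mathbb Eg(\varphi(w))\ge\int_0^1g(\gamma t)\,dt$ for every non-decreasing $g:[0,\gamma]\to\mathbb R$.*

*Proof.* (*Part 1*) Fix $x\ge0$ and put $G=\mathbb P\{Z\le x\}$. The function $\sigma$ is unbounded, so there is a largest $x'$ with $\sigma(x')\le x$. By continuity $\sigma(x')=x$, that is, $x'-x=\varphi(x')$.

The slope of $\varphi$ on $[x,x']$ is at most $1-G$. Therefore
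$$\varphi(x')-\varphi(x)\le(1-G)\varphi(x'),$$
which says that $G\varphi(x')\le\varphi(x)$.

The event $w'\le x$ forces both $Z\le x$ and $w\le x'$. By independence,
$$\mathbb P\{w'\le x\}\le G\,\varphi(x')/\gamma\le\varphi(x)/\gamma.$$

(*Part 2*) For $t<1$ let $x$ be the largest point with $\varphi(x)=\gamma t$. Then $\mathbb P\{\varphi(w)\le\gamma t\}=\mathbb P\{w\le x\}\le t$. Thus $\varphi(w)$ stochastically dominates a uniform variable on $[0,\gamma]$. ∎

**Lemma 3 (Comparison with Water-Filling).** *For every $c\ge e$,*
$$C(\gamma)\le\min\Big\{\int_0^1r(\gamma t)\,dt+1,\quad r(\gamma)+\frac1e,\quad r(\gamma/c)+\log c\Big\}.$$

*Proof.* For $P'>0$ we have
$$\log(1+hP)-\log(1+hP')\le\log^+(P/P').$$
Take an allocation with $\mathbb EP(h)\le\gamma$ and put $x=P(h)/\gamma$. The three bounds follow by taking expectations in
$$\int_0^1\log^+\frac xt\,dt\le x,\qquad \log^+x\le\frac xe,\qquad \log^+(cx)\le\log c+x-1.$$
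The first holds because $\int_0^x\log(x/t)\,dt=x$. The other two follow from $\log s\le s-1$ and $\log c\ge1$. ∎

### B. Main Results

**Theorem 1 (One-Nat Theorem).** *Assume (A1), (A2) and $\xi_1=\xi_m$. For every $\lambda\in(0,1]$, the policy (3) satisfies*
$$C(\gamma)-1\ \le\ \int_0^1r(\gamma t)\,dt\ \le\ R_\lambda(\mu)\ \le\ R^\star_\lambda\ \le\ C(\gamma).$$

*Proof.* By Lemmas 1 and 3, only the second inequality remains.

**Case 1: $\lambda=1$.** Put $w_n=\xi_n-y^\star$ and $Z_n=F(y^\star,X_n)-y^\star$. Then $w_1=b$. If $w_n\ge0$, the policy leaves $y_n=y^\star+\sigma(w_n)\ge y^\star$.

Now (A2) gives $\xi_{n+1}\ge y_n$, and (A1) gives $\xi_{n+1}\ge F(y^\star,X_n)$. Hence
$$w_{n+1}\ge\max\{\sigma(w_n),Z_n\}. \tag{5}$$
By Lemma 2 every $w_n$ is good. Since $P_n=\varphi(w_n)$ is independent of $h_n$,
$$\mathbb E\log(1+h_nP_n)=\mathbb E\,r(\varphi(w_n))\ge\int_0^1r(\gamma t)\,dt$$
in every slot.

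**Case 2: $\lambda<1$.** We use the standard interpretation of discounting as restarting. Let $\tilde\xi_n$ follow the same policy, except that after each slot it is reset to $\xi_m$ with probability $1-\lambda$, independently of everything else.

The excess $\tilde\xi_n-y^\star$ satisfies (5), with $Z_n=b$ at a reset. This $Z_n$ has the law of $Z$ in Section II-B. Lemma 2 therefore gives $\mathbb E\,r(\mu(\tilde\xi_n))\ge\int_0^1r(\gamma t)\,dt$.

Conditioning on the last reset,
$$\mathbb E\,r(\mu(\tilde\xi_n))=(1-\lambda)\sum_{k=1}^{n-1}\lambda^{k-1}\mathbb E\,r(\mu(\xi_k))+\lambda^{n-1}\mathbb E\,r(\mu(\xi_n)).$$
The right side tends to $R_\lambda(\mu)$. ∎

The size of the stored table was a concern in [1]. The next statement shows that about $\log_2(1+C(\gamma))$ thresholds suffice for a constant gap, whatever the battery size and the number of channel states.

**Corollary 1 (Few Thresholds).** *Let $\mu_k$ round $\mu$ down to the set $\{\gamma/2,\gamma/4,\dots,\gamma2^{-k},0\}$. This policy has $k$ thresholds, and under the assumptions of Theorem 1,*
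$$R_\lambda(\mu_k)\ge(1-2^{-k})\,C(\gamma)-2.$$

*Proof.* Spending less than $\varphi(w_n)$ preserves (5), and rounding down is a non-decreasing map. The proof of Theorem 1 therefore gives
$$R_\lambda(\mu_k)\ge\sum_{j=1}^k2^{-j}r(\gamma2^{-j})\ge(1-2^{-k})r(\gamma)-2\log2.$$
Now use Lemma 3 and $2\log2+1/e<2$. ∎

We next find exactly what the yield guarantees. The function $r$ is strictly concave, with $r'(0)=\mathbb Eh$ and $r'(\infty)=0$. For $u>0$ let $q(u)$ maximize $r(P)-uP$ over $P\ge0$. Then $q$ is continuous and non-increasing, and it vanishes exactly for $u\ge r'(0)$. Put
$$r^*(u)=\max_{P\ge0}\{r(P)-uP\}=\int_u^\infty q(s)\,ds,\qquad \Lambda(u)=\int_u^\infty\frac{q(s)}s\,ds.$$
On $(0,r'(0)]$ the function $\Lambda$ decreases strictly from $\infty$ to $0$. Define $\nu$ by $\Lambda(\nu)=\gamma$, and put $\Psi(\gamma)=r^*(\nu)$.

**Theorem 2 (Exact Worst Case).** *Let $\lambda=1$, and fix the fading distribution and $\gamma>0$.*

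1. *In every system (1) satisfying (A1) and (A2) with yield $\gamma$, a stationary blind policy earns at least $\Psi(\gamma)$.*
2. *The infimum, over these systems, of the best blind throughput equals $\Psi(\gamma)$.*
3. *We have $\Psi(\gamma)\ge(1-1/e)\,r(\gamma)$. If $h\equiv1$, then $C(\gamma)-\Psi(\gamma)\to1$ as $\gamma\to\infty$. Thus the constant in Theorem 1 cannot be reduced, even for the optimal policy.*

*Proof.* (*Part 1*) For $w\in[0,b]$ define $u(w)\in[\nu,r'(0)]$ by $\Lambda(u(w))=\varphi(w)$. This function is continuous and non-increasing. So $W(w)=\int_0^wu(z)\,dz$ is bounded, increasing and concave.

For $v\in[0,b]$, the substitution $\varphi(z)=\Lambda(s)$ gives
$$\mathbb EW(\max\{v,Z\})-W(v)=\int_v^bu(z)\,d\varphi(z)=\int_\nu^{u(v)}q(s)\,ds=r^*(\nu)-r^*(u(v)). \tag{6}$$

The map $v\mapsto v+q(u(v))$ is continuous, strictly increasing and zero at $0$. Given the excess $w=\xi-y^\star$, there is therefore a unique $v\in[0,w]$ with $v+q(u(v))=w$. Spend $P=q(u(v))$. By concavity of $W$,
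$$r(P)=r^*(u(v))+u(v)P\ge r^*(u(v))+W(w)-W(v).$$

As in (5), the next excess satisfies $w'\ge\max\{v,Z\}$. Combining this with (6), we obtain
$$r(P)+\mathbb EW(w')-W(w)\ge r^*(\nu).$$
Sum over $T$ slots, divide by $T$, and use the boundedness of $W$.

(*Part 2*) As in [3], [4], the extremal example is a rare full recharge. Take the additive law with $\xi_m=\gamma/p$. Let $X=\xi_m$ with probability $p$ and $X=0$ otherwise. The yield is $\gamma$.

A cycle begins in slot 1 and after every recharge. Let $a_n\ge0$ be the age of the current cycle. By the definition of $r^*$,
$$r(P_n)\le r^*\big(\nu(1-p)^{-a_n}\big)+\nu(1-p)^{-a_n}P_n.$$

Fix a blind policy. Condition on its private randomness and on the source history up to the start of a cycle. The power it uses at age $k$, if the cycle lasts that long, is then a fixed number. These numbers sum to at most $\xi_m$, and age $k$ is reached with probability $(1-p)^k$. So each cycle contributes at most $\xi_m$ to the expected sum of $(1-p)^{-a_n}P_n$.

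On average $1+p(T-1)$ cycles begin within $T$ slots, and the law of $a_n$ tends to the geometric law. Hence
$$R_1(\pi)\le\nu\gamma+\sum_{k\ge0}p(1-p)^k\,r^*\big(\nu(1-p)^{-k}\big).$$
The sum is a Riemann sum of mesh $p$. As $p\to0$, the right side tends to
$$\nu\gamma+\int_0^1r^*(\nu/t)\,dt=\nu\gamma+r^*(\nu)-\nu\Lambda(\nu)=\Psi(\gamma), \tag{7}$$
where we integrated by parts.

(*Part 3*) In (7), use $r^*\ge0$ for $t<1/e$ and $r^*(\nu/t)\ge r(\gamma)-\nu\gamma/t$ for $t\ge1/e$. This gives $\Psi(\gamma)\ge(1-1/e)r(\gamma)$.

If $h\equiv1$, every policy is blind and $q(u)=(1/u-1)^+$. With $\omega=1/\nu$,
$$\gamma=\omega-1-\log\omega,\qquad\Psi(\gamma)=\log\omega-1+1/\omega.$$
Hence $\log(1+\gamma)-\Psi(\gamma)\to1$. ∎

The reward $\log(1+hP)$ presumes that each slot carries a long codeword. Suppose now that each slot is a single use of the real channel
$$Y_n=\sqrt{h_n}\,V_n+N_n,$$
where the $N_n$ are independent standard normal variables. The battery follows (1) with $P_n=V_n^2$. The encoder knows the message, $h_1,\dots,h_n$ and $X_1,\dots,X_{n-1}$. The decoder sees the outputs and the channel states, but neither the source nor the battery. Let $\mathsf C$ be the capacity under vanishing average error probability.

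**Theorem 3 (Shannon Capacity).** *Assume (A1), (A2) and $\xi_1=\xi_m$, and let $\gamma$ be the yield for $\lambda=1$. Then*
$$\tfrac12C(\gamma)-\Delta\le\mathsf C\le\tfrac12C(\gamma),\qquad \Delta=2+\tfrac12\log\frac\pi8.$$
*The gap $\Delta$ is less than $1.533$ nats, or $2.22$ bits.*

We write $\mathsf H$ for both discrete and differential entropy. We use the entropy power inequality [13]: independent real variables $U,N$ with densities and finite entropies satisfy $e^{2\mathsf H(U+N)}\ge e^{2\mathsf H(U)}+e^{2\mathsf H(N)}$. Our code letters are Shannon strategies [14], which were applied to random amplitude constraints in [15]. Paying an entropy penalty for the decoder's ignorance of the power follows [2], [5].

*Proof.* (*Converse*) With the message $M$ regarded as private randomness, $P_n=V_n^2$ is a policy. The Gaussian bound on entropy and (4) give
$$I(M;Y^T\mid h^T)\le\sum_{n=1}^T\tfrac12\mathbb E\log\big(1+h_n\mathbb E[V_n^2\mid h_n]\big)\le\tfrac T2\,C(\gamma+\xi_m/T).$$
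Fano's inequality gives the upper bound.

(*Step 1: a uniform energy budget*) Put $Z_n=F(y^\star,X_n)-y^\star$ for $n\ge1$. The encoder draws independent copies $Z_n$, $n\le0$, privately. With $\sigma^k$ denoting the $k$-th iterate, define
$$w_n=\sup_{k\ge0}\sigma^k(Z_{n-1-k}).$$
Then $w_n\le b$ and $w_{n+1}=\max\{\sigma(w_n),Z_n\}$.

To see that $w_n$ is good, start the same recursion from $b$ at time $n-k$. Its value at time $n$ is good by Lemma 2, and it is at most $\max\{w_n,\sigma^k(b)\}$. Since $\sigma(w)<w$ for $w>0$, we have $\sigma^k(b)\to0$. Thus $\mathbb P\{w_n\le x\}\le\varphi(x)/\gamma$ for $x>0$, and also for $x=0$ by taking limits.

Let $\Phi$ be the distribution function of $Q_n=\varphi(w_n)$. With private independent uniform variables $U_n$ on $[0,1]$, put
$$S_n=(1-U_n)\Phi(Q_n-)+U_n\Phi(Q_n).$$
Then $S_n$ is uniform on $[0,1]$, and Lemma 2 gives $\gamma S_n\le Q_n$.

Every input sequence with $V_n^2\le\gamma S_n$ is feasible. Indeed, $\xi_1\ge y^\star+w_1$. If $\xi_n\ge y^\star+w_n$, then $y_n\ge y^\star+\sigma(w_n)$, and (A1) and (A2) give $\xi_{n+1}\ge y^\star+w_{n+1}$.

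(*Step 2: one code letter*) Let $B_1,B_2,\dots$ be independent and uniform on $[-1,1]$. Put $A_0=1$ and $A_k=B_1\cdots B_k$. A code letter is the list $A=(A_1,A_2,\dots)$. Given an independent uniform budget $S$, the encoder sends the first entry it can afford:
$$K=\min\{k\ge1:A_k^2\le S\},\qquad V=\sqrt\gamma\,A_K.$$
On the null event that no entry qualifies, it sends $0$.

Given the earlier entries, $A_k$ is uniform on $[-|A_{k-1}|,|A_{k-1}|]$. So, given $S$, the entry $A_K$ is uniform on $[-\sqrt S,\sqrt S]$. Its unconditional density on $[-1,1]$ is
$$\int_{a^2}^1\frac{ds}{2\sqrt s}=1-|a|,$$
which has entropy $1/2$.

Given $A$, the event $K\ge k$ has probability $A_{k-1}^2$. On that event, $K>k$ has conditional probability $B_k^2$. Let $H_2$ be the binary entropy function. Since $\mathbb EA_{k-1}^2=3^{-(k-1)}$, the chain rule gives
$$\mathsf H(K\mid A)=\frac32\int_0^1H_2(t^2)\,dt=\frac32\Big(\frac29+\frac{10}9-\frac43\log2\Big)=2-2\log2.$$

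We have $\mathsf H(Y\mid A,h)\le\frac12\log(2\pi e)+\mathsf H(K\mid A)$. The entropy power inequality gives $\mathsf H(Y\mid h)\ge\frac12\mathbb E\log(2\pi e+e\gamma h)$. Hence, by Lemma 3 with $c=2\pi$,
$$I_0:=I(A;Y\mid h)\ge\tfrac12r\Big(\frac\gamma{2\pi}\Big)-2+2\log2\ge\tfrac12C(\gamma)-\Delta.$$
Also $I_0\le\frac12r(\gamma)<\infty$.

(*Step 3: random coding*) Draw all letters of all codewords independently. Let $f(y\mid A,h)$ and $f(y\mid h)$ be the output densities of Step 2. Give a codeword $(A^{(1)},\dots,A^{(T)})$ the score
$$\sum_{n=1}^T\log\frac{f(Y_n\mid A^{(n)},h_n)}{f(Y_n\mid h_n)}.$$
The decoder looks for a unique codeword with score at least $T(I_0-\varepsilon)$.

For the transmitted codeword, the summands are a fixed function of the shifts of an i.i.d. sequence. They are therefore stationary and ergodic, with mean $I_0$. So this codeword passes with probability tending to one.

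Any other codeword is independent of $(Y^T,h^T)$, so the exponential of its score has conditional mean one. By Markov's inequality it passes with probability at most $e^{-T(I_0-\varepsilon)}$.

The union bound shows that every rate below $I_0-\varepsilon$ is achievable. Fixing a good realization of the codebook and the private randomness gives a deterministic code, which is feasible by Step 1. Finally let $\varepsilon\to0$. ∎

### C. Possible Generalizations

Throughout this subsection $\lambda=1$. The first result allows several interacting stores, where the state space grows exponentially with their number. It also allows moderate leakage.

**Theorem 4 (Several Stores; Leakage).**

1. *Suppose there are $d$ stores, all initially full, and the transmit power is the total drawn from them. Let the vector law $F$ satisfy $F(y,x)\ge y$ and be continuous and non-decreasing in $y$, in the coordinatewise order. Put $\gamma=\max_y\sum_i\mathbb E[F_i(y,X)-y_i]$. Then $C(\gamma)-1\le R_1^\star\le C(\gamma)$ for every $d$.*
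2. *Suppose there is one store, initially full, with $\xi_{n+1}=e^{-\kappa}F(y_n,X_n)$ and $\kappa\ge0$. Assume (A1), (A2) and $F(\theta y,x)\ge\theta F(y,x)$ for $\theta\in[0,1]$; the last condition holds when $F$ is concave in $y$. Let $\gamma$ be the yield of $F$. If $\delta=\kappa\xi_m/\gamma<1/4$, then*
$$C(\gamma)-1-4\delta+\log(1-4\delta)\le R_1^\star\le C(\gamma).$$

*Proof.* Both upper bounds follow from the proof of Lemma 1, applied to the total stored energy.

(*Part 1*) Let $y^\star$ be a maximizer. Put $Z_i=F_i(y^\star,X)-y_i^\star$ and $\gamma_i=\mathbb EZ_i$. Let store $i$ supply the power $P_i$ given by (3) with its own reserve and its own $Z_i$. Stores with $\gamma_i=0$ supply nothing.

The vector of remaining energies stays at or above $y^\star$, so (5) holds in each coordinate. By concavity and Lemma 2,
$$\mathbb E\,r\Big(\sum_iP_i\Big)\ge\sum_{i:\gamma_i>0}\frac{\gamma_i}\gamma\,\mathbb E\,r\Big(\frac{\gamma P_i}{\gamma_i}\Big)\ge\int_0^1r(\gamma t)\,dt.$$
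Lemma 3 completes this part.

(*Part 2*) The transmitter computes $w_1=b$, $w_{n+1}=\max\{\sigma(w_n),Z_n\}$ and $Q_n=\varphi(w_n)$. Put $\eta=4\delta$, and define
$$D_1=0,\qquad D_{n+1}=\kappa+(D_n-\eta Q_n/\xi_m)^+.$$
It spends $P_n=(1-\eta)e^{-D_n}Q_n$.

We show by induction that $\xi_n\ge e^{-D_n}(y^\star+w_n)$, which implies feasibility. Put $v=y^\star+\sigma(w_n)$. Since $v+\eta Q_n\le\xi_m$,
$$y_n\ge e^{-D_n}(v+\eta Q_n)\ge e^{-D_n+\eta Q_n/\xi_m}\,v\ge e^{\kappa-D_{n+1}}v.$$
The last factor is at most one. Therefore
$$\xi_{n+1}\ge e^{-D_{n+1}}F(v,X_n)\ge e^{-D_{n+1}}(y^\star+w_{n+1}).$$

It remains to bound $D_n$. The variable $M_n=Q_n+(Z_n-w_n)^+$ lies in $[0,\xi_m]$ and has mean $\gamma$ given the past. It also satisfies $M_n\le2Q_n+w_{n+1}-w_n$. Unrolling the recursion for $D_n$ gives
$$D_{n+1}\le\kappa+\max_{0\le j\le n}\sum_{i=j+1}^n\kappa\Big(1-\frac{4Q_i}\gamma\Big)\le\kappa+2\delta+\kappa L_n,$$
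where $L_0=0$ and $L_n=(L_{n-1}+1-2M_n/\gamma)^+$.

Squaring, as in Kingman's bound [16], gives
$$\mathbb EL_n^2\le\mathbb EL_{n-1}^2-2\,\mathbb EL_{n-1}+4\xi_m/\gamma-3.$$
So the time averages of $\mathbb EL_n$ are at most $2\xi_m/\gamma-3/2$, and those of $\mathbb ED_n$ are at most $4\delta$.

Finally, $r(P_n)\ge r(Q_n)+\log(1-\eta)-D_n$. Lemmas 2 and 3 give $\mathbb E\,r(Q_n)\ge C(\gamma)-1$. ∎

Neither of our two conditions can simply be removed.

**Proposition 1 (Both Conditions Are Needed).** *Let $h\equiv1$ and $\lambda=1$.*

1. *For every $\gamma>0$ there is a law satisfying (A1), with yield $\gamma$, for which $R_1^\star=\frac12\log(1+2\gamma)$.*
2. *Among laws satisfying (A2) for which the maximum in (2) exists and equals $\gamma$,*
$$\inf R_1^\star=\max_{c>0}\frac{\gamma\log(1+c)}{\gamma+c}.$$
*This is $\log\gamma-\log\log\gamma+O(1)$ as $\gamma\to\infty$.*

*Proof.* (*Part 1*) Take $F(y,X)=X$, with $X$ equally likely to be $0$ or $\xi_m=2\gamma$. Nothing can be saved, so spending everything is optimal.

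(*Part 2*) For the lower bound, spend $\min(c,\xi-y^\star)$. Over $T$ slots, let $\theta$ be the expected fraction with $y_n=y^\star$. The other slots spend $c$, so the mean power is at least $(1-\theta)c$. By energy balance it is also at least $\theta\gamma$. It is therefore at least $\gamma c/(\gamma+c)$. Now use $\log(1+P)\ge(P/c)\log(1+c)$ for $P\le c$.

For the upper bound, take $F(0,X)=X$ and $F(y,X)=y$ for $y>0$. Let $X=\xi_m=\gamma/p$ with probability $p$ and $X=0$ otherwise. For any policy, let $\theta$ be the expected fraction of slots with $y_n=0$. Up to $O(1/T)$, the mean power is at most $\theta\gamma$, and a fraction $(1-p)\theta$ of the slots begin empty.

Put $\alpha=1-(1-p)\theta$ and $c=\theta\gamma/\alpha$. Up to a vanishing term, Jensen's inequality bounds the mean reward by
$$\alpha\log(1+c)=\frac{\gamma\log(1+c)}{\gamma+(1-p)c}\le\frac1{1-p}\cdot\frac{\gamma\log(1+c)}{\gamma+c}.$$
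Let $T\to\infty$ and then $p\to0$.

For the asymptotics put $L=\log\gamma$ and $c=\varepsilon\gamma$. The choice $\varepsilon=1/L$ gives $L-\log L+O(1)$. Smaller $\varepsilon$ gives at most $\log(1+\gamma/L)$. For $1/L\le\varepsilon\le1$ the value is at most $L+\log\varepsilon-\varepsilon L/2+O(1)$, which is at most $L-\log L+O(1)$. For $\varepsilon\ge1$ it is at most $L/2+O(1)$. ∎

## IV. Examples

The following examples are worked analytically. We take $h\equiv1$ and, except in the last one, $\lambda=1$.

*The additive battery.* Here we may take $y^\star=0$, and $\gamma=\mathbb E\min(X,\xi_m)$. Theorem 1 recovers the additive gap of [3]. For Bernoulli full recharges, (3) is the fixed fraction policy of that paper.

*A current source charging a capacitor.* Voltages add, so $F(y,X)=\min\{(\sqrt y+X)^2,\xi_m\}$. Let $X=x\in(0,\sqrt{\xi_m}\,]$ with probability $p$ and $X=0$ otherwise. Then
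$$y^\star=(\sqrt{\xi_m}-x)^2,\qquad\gamma=px\,(2\sqrt{\xi_m}-x).$$
For a fixed source, the optimal throughput therefore grows as $\frac12\log\xi_m+O(1)$. In the additive model a fixed bounded source gives bounded throughput.

*A capacitor behind an ideal diode.* Here $F(y,X)=\max(y,X)$ with $0\le X\le\xi_m$, so arrivals never accumulate. Yet $\gamma=\mathbb EX$, as for the additive battery. The ability to add up arrivals is thus worth at most one nat.

This law defeats fixed fraction policies. Let $X\in[1,\xi_m]$ satisfy $\mathbb P\{X>z\}=1/z$ for $1\le z<\xi_m$. Then $\gamma=1+\log\xi_m$. Policy (3) spends $1+\log\xi$ at every level $\xi\ge1$, and it earns at least $\log(2+\log\xi_m)-1$.

Under $P=a\xi$ with $0<a\le1$, we have $P_n=\max_{0\le k\le n-2}a(1-a)^kX_{n-1-k}$ for large $n$. The union bound gives $\mathbb P\{P_n>s\}\le1/s$. The throughput is therefore at most
$$\int_0^\infty\frac{\min(1,1/s)}{1+s}\,ds=2\log2.$$
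Keeping a reserve $y$ and spending $a(\xi-y)^+$ only lowers the power on every sample path. Hence the best such policy earns a share of the optimum that tends to zero as $\xi_m\to\infty$.

*A turn-on threshold.* Let $\xi_m=2$ and $\lambda=0.9$. Let $F(y)=y$ for $y<1$ and $F(y)=2$ for $y\ge1$. Both (A1) and (A2) hold.

At $\xi=1$, any positive power stops recharging forever and earns a total reward of at most $1$. Waiting one slot and then spending $1$ in every slot earns the discounted total $9\log2$. So the optimal power at $\xi=1$ is zero. At $\xi=1/2$ it is positive, because waiting changes nothing.

The monotonicity theorem of [1] therefore does not extend to state-dependent recharging, an effect familiar from non-convex growth models [17]. The example also shows that the initial charge matters, since a battery that starts below $1$ never recharges.

## V. Conclusion

For i.i.d. sources, a full initial battery and recharge laws satisfying (A1) and (A2), the yield determines the optimal throughput within one nat and the Shannon capacity within 2.22 bits. The optimal policy may fail to be monotone, but an explicit monotone policy comes within one nat of it, and a short table of thresholds keeps the gap bounded. Computing this policy requires no dynamic programming.

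We have treated leakage only under the additional hypotheses of Theorem 4. Sources with memory are not covered. The exact worst case for policies that use the channel state also remains to be found; Theorems 1 and 2 place it between $\Psi(\gamma)$ and $C(\gamma)$.
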